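# An $e/2$ Threshold for Robust Spillover Experiments on Equal-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Borusyak, Hull and Munro (2026) use Gaussian rounding to design spillover experiments whose worst-case approximate variance is within a factor $\pi/2$ of the minimax value. I determine how far this guarantee can be improved on unweighted networks whose intervention units have equal degrees. When error correlations are unrestricted, the answer is $e/2$. Treating the neighbors of randomly chosen outcome units attains this factor, and any smaller constant is NP-hard to attain, even with bounded degrees. I also find the exact threshold when treatment probabilities are capped at $q$. It tends to one as $q\to0$, while the worst-case loss from Gaussian rounding diverges. The same thresholds hold for every finite Schatten exponent on biregular networks, in the limit of vanishing overlap between exposures.

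## 1 Introduction

Spillover effects can be estimated more precisely when units with common neighbors receive correlated treatments. Borusyak, Hull and Munro (2026; henceforth BHM) turn this observation into a minimax problem. A researcher chooses a design and an instrument, and an adversary chooses the errors. An exponent $p$ limits the adversary, with $p=1$ leaving error correlations unrestricted. Because the problem ranges over all distributions of binary assignments, BHM solve a relaxation and threshold a Gaussian vector. Absent a budget constraint, they prove that this costs at most a factor $\pi/2\approx1.571$ in variance.

That guarantee covers arbitrary real exposure weights. In practice, exposures are often counts of treated friends. Does this structure permit a better guarantee, and how much better? This paper answers both questions for networks in which every intervention unit has the same number of neighbors.

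The improvement comes from a design that needs no optimization. Select outcome units independently as *seeds*, treat all of their neighbors, and use seed status as the instrument. With about 39% of intervention units treated, the worst-case variance at $p=1$ is within a factor $e/2\approx1.359$ of the optimum. If treatment probabilities are capped at $q\le0.39$, the factor is $q/[(1-q)\log\frac1{1-q}]$.

The main result is that these factors are exact computational thresholds. For each budget, attaining a smaller constant is NP-hard, even on bounded-degree networks that are regular on both sides. The thresholds extend to every finite $p$ when, in addition, the overlap between exposures vanishes. I also give an explicit family of networks on which seeding is asymptotically optimal among all designs. There it raises effective sample size over Gaussian rounding by 16% without a budget and by 177% with a cap of 10%.

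The closest earlier lower bound is due to Briët, Regev and Saket (2017). They show that the $\pi/2$ guarantee of Nesterov (1998) for positive semidefinite quadratic maximization is NP-hard to improve. This is BHM's problem with $p=\infty$ and signed weights. With nonnegative weights that case is trivial, so hardness for counts must come from the concavity of the objective at finite $p$. I keep their strategy of separating concentrated from diffuse vectors by a limit theorem. Here the limit is compound Poisson, and a good solution must be an entire distribution of assignments with nearly isotropic exposures. The reduction also borrows long-code tests (Bellare, Goldreich and Sudan 1998), tensorization of operator norms (Bhaskara and Vijayaraghavan 2011), and the random masking of solutions from zero-knowledge proofs (Feige and Kilian 1998).

In experimental design, Thiyageswaran et al. (2026) also use the rounding of Goemans and Williamson (1995) under Schatten-norm constraints. Assigning treatment to the neighborhoods of selected units appears in ego-cluster designs (Saint-Jacques et al. 2019) and the conflict graph design (Kandiros et al. 2024). The contribution here is the guarantee for seeding and its optimality. Kandiros, Harshaw and Sävje (2026) conjecture hardness for a different, nonparametric minimax problem, which I do not address.

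The constant comes from an inequality for weighted sums of Poisson variables. It is the Poisson limit of a bound that Li and Prokhorov (2024) state for i.i.d. sums. I claim no priority for it, but give an independent proof modeled on the transport argument of Barthe (1998). For symmetric infinitely divisible laws, the Gaussian maximizes mean absolute deviation given the variance (Klebanov, Kakosyan and Volchenkova 2019), so the gain from seeding is a gain from skewness.

Section 2 analyzes seeding and the explicit example. Section 3 states the hardness result, and Section 4 lists open questions. Proofs are in Appendix A.

## 2 Theory

### 2.1 Setting

There are $K$ intervention units with treatments $g\in\{0,1\}^K$ and $N$ outcome units with outcomes
$$y=\beta x+\varepsilon,\qquad x=Wg.$$
A design $\delta$ is a distribution for $g$, which is drawn independently of $\varepsilon$. For a symmetric $N\times N$ matrix, write $\|A\|_{(p)}=(N^{-1}\operatorname{tr}|A|^p)^{1/p}$, where $1\le p<\infty$. BHM evaluate a design by
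$$V_p(\delta)=\inf_{z:\,\mathbb E z=0}\ \ \sup_{\|\mathbb E\varepsilon\varepsilon'\|_{(p)}\le\sigma^2}\ \frac{\mathbb E[(z'\varepsilon)^2]}{\mathbb E[z'x]^2}.$$
The instrument $z$ may depend on any randomness used to draw $g$. This does not change $V_p$, since replacing $z$ by $\mathbb E[z\mid g]$ preserves the denominator and cannot raise the numerator. The error class shrinks as $p$ grows, so $V_p\le V_1$.

Fix a budget $q\in(0,1/2]$, and let $V_p^*$ be the infimum of $V_p(\delta)$ over designs with $\mathbb Eg_k\le q$ for all $k$. By BHM's Proposition 2, $q=1/2$ gives the unconstrained optimum.

A network is *equal-degree* if $W$ has entries in $\{0,1\}$ and every column $w_k$ sums to the same $d\ge1$. Its average row sum is $D=Kd/N$. It is *biregular* if every row sums to $D$. In that case, counts and shares of treated neighbors differ only by scale. A biregular network has *overlap* at most $\omega$ if any two outcome units share at most $\omega D$ neighbors. Let
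$$V_0=\frac{\sigma^2}{KD},\qquad G=\frac{WW'}{D}.$$

The results are stated using the function
$$J(u)=\lambda(u)e^{-2\lambda(u)},\qquad \lambda(u)=\min\{\tfrac12,\,-\log(1-u)\},\qquad u\in[0,1],$$
and the ratio $\theta(q)=q(1-q)/J(q)$. Note that $\theta(1/2)=e/2$ and that $\theta(q)\to1$ as $q\to0$.

### 2.2 The Seeding Design

Make each outcome unit a seed independently with probability $s=1-e^{-\lambda(q)/d}$. Treat an intervention unit if and only if it has a seed as a neighbor. Call this design $\delta^{\rm seed}$. Its treatment probability is $\min\{q,1-e^{-1/2}\}$.

**Proposition 1.** *On every equal-degree network,*
$$\frac{V_0}{q(1-q)\|G\|_{(p)}}\le V_p^*\le V_p(\delta^{\rm seed})\le\frac{V_0}{J(q)}.$$
*Here $\|G\|_{(1)}=1$. If the network is biregular with overlap at most $\omega$, then $\|G-I\|_{(p)}\le d\,\omega^{1/\max\{p,2\}}$.*

The upper bound uses recentered seed status as the instrument. Its coordinates are independent, so the adversary gains nothing by correlating the errors. The seeding rate balances two forces. More seeds create more variation in the instrument, but a seed has no effect on a neighbor whom another seed already causes to be treated.

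One might instead give the outcome units other independent scores and treat intervention units whose neighbors have a large total. Gaussian rounding at $p=1$ does this with normal scores. At large degrees the totals are approximately infinitely divisible, and the next result says that rare indicators are then the best choice.

**Proposition 2.** *Let $X=\sum_{j=1}^m a_j(Z_j-\mathbb EZ_j)$, with independent Poisson variables $Z_j$ and real coefficients of either sign. For every random variable $h$ with values in $[0,1]$,*
$$\mathbb E[hX]\le\sqrt{J(\mathbb Eh)\operatorname{Var}X}.$$

Equality holds for one Poisson variable $Z$ of mean at most $1/2$, with $X=Z-\mathbb EZ$ and $h=\mathbf 1[Z\ge1]$.

### 2.3 A Special Case

Consider the network with one intervention unit for each $d$-element set of outcome units. Let $\delta^{GR}$ be BHM's Gaussian rounding design with treatment probability $q$. Write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

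**Proposition 3.** *Fix $p<\infty$ and $q$. On this network, as $N\to\infty$ and then $d\to\infty$,*
$$\frac{V_p^*}{V_0}\to\frac1{J(q)},\qquad \frac{V_p(\delta^{\rm seed})}{V_0}\to\frac1{J(q)},\qquad \frac{V_p(\delta^{GR})}{V_0}\to\frac1{\varphi(\Phi^{-1}(q))^2}.$$

By BHM's Corollary 1, their relaxation at $p=1$ has variance $V_0/[q(1-q)]$. Thus $\theta(q)$ is exactly the worst-case gap of that relaxation over equal-degree networks. Table 1 compares the limits. The ratio of Gaussian rounding to seeding is $\pi/e$ at $q=1/2$ and grows like $1/[2q\log(1/q)]$ as $q\to0$.

**Table 1: Limiting Variance Relative to $V_0/[q(1-q)]$**

| Budget $q$ | 0.5 | 0.25 | 0.1 | 0.01 |
|---|---|---|---|---|
| Gaussian rounding | 1.571 | 1.857 | 2.922 | 13.94 |
| Seeding and the optimal design | 1.359 | 1.159 | 1.055 | 1.005 |

Seeding does not win on every network. On disjoint complete clusters with $q=1/2$, for example, Gaussian rounding is exactly optimal.

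### 2.4 An Extension

The improved guarantee survives moderate variation in degrees. Suppose that $p=1$, there is no budget, and $W$ is a zero-one matrix whose column sums lie within a factor of two of one another. Appendix A.1 shows that seeding at a suitable rate is then within a factor $1/\log2\approx1.443$ of the optimum.

## 3 The Limits of Feasible Designs

Proposition 3 leaves room for a better algorithm, one that finds designs superior to seeding whenever they exist. The main result shows that recognizing those networks is NP-hard.

**Theorem 1.** *Fix $p\in[1,\infty)$, $q\in(0,1/2]$ and $\eta>0$. There is a $d$ such that, for every $\omega>0$, there is a $D$ with the following property. Given a biregular network with degrees $d$ and $D$ and overlap at most $\omega$, it is NP-hard to distinguish between:*

*(a) $V_p^*\le V_1^*\le(1+\eta)\,V_0/[q(1-q)]$;*

*(b) $V_p^*\ge(1-\eta)\,V_0/J(q)$.*

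In case (a), a binary design essentially attains the lower bound of Proposition 1. In case (b), no design does appreciably better than seeding. On the networks constructed for case (b), the same lower bound applies to the exact worst-case mean squared error of every estimator, so it is not an artifact of instrumental variables or of the variance approximation.

**Corollary 1.** *Fix $q\in(0,1/2]$ and $1\le\theta'<\theta(q)$.*

*(i) Let $p=1$. Seeding is within a factor $\theta(q)$ of the optimum on every equal-degree network. Even on biregular networks of bounded degree, approximating $V_p^*$ within $\theta'$ is NP-hard. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples, on all such networks, from a design that respects the budget and has $V_p(\delta)\le\theta'V_p^*$.*

*(ii) Let $1<p<\infty$ and $\eta>0$. Both hardness statements hold on biregular networks with $d\,\omega^{1/\max\{p,2\}}\le\eta$, where seeding is within a factor $(1+\eta)\theta(q)$.*

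The reduction encodes a system of linear equations in the network. For any instrument, its total over the neighbors of a random intervention unit is a sum of many nearly independent terms. If the equations are almost satisfiable, there is a nearly isotropic instrument for which, at most units, all terms but one cancel. The total then takes only two values, and rounding it to a binary treatment loses nothing. If the equations are far from satisfiable, every instrument spreads its variance over many terms. The total is then close to compound Poisson, and Proposition 2 applies.

## 4 Conclusion

For equal-degree networks and unrestricted error correlations, the $\pi/2$ guarantee for spillover experiments can be lowered to $e/2$, and lowering it further is NP-hard. The same simple design attains the threshold under every budget. This paper does not determine the threshold for a fixed degree $d$, for a prescribed distribution of unequal degrees, or for $p>1$ with substantial overlap.

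## References

Alon, N. (2021). Explicit expanders of every degree and size. *Combinatorica* 41.

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae* 134.

Bellare, M., O. Goldreich and M. Sudan (1998). Free bits, PCPs, and nonapproximability: Towards tight results. *SIAM Journal on Computing* 27.

Bhaskara, A. and A. Vijayaraghavan (2011). Approximating matrix $p$-norms. *SODA*.

Borusyak, K., P. Hull and E. Munro (2026). Robust signal maximization in spillover experiments. arXiv:2607.18601.

Briët, J., O. Regev and R. Saket (2017). Tight hardness of the non-commutative Grothendieck problem. *Theory of Computing* 13.

Feige, U. and J. Kilian (1998). Zero knowledge and the chromatic number. *Journal of Computer and System Sciences* 57.

Goemans, M. and D. Williamson (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *Journal of the ACM* 42.

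Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM* 48.

Kandiros, V., C. Harshaw and F. Sävje (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Kandiros, V., C. Pipis, C. Daskalakis and C. Harshaw (2024). The conflict graph design. arXiv:2411.10908.

Klebanov, L., A. Kakosyan and I. Volchenkova (2019). Inequalities for $m$-divisible distributions and testing of infinite divisibility. arXiv:1904.07604.

Le Cam, L. (1960). An approximation theorem for the Poisson binomial distribution. *Pacific Journal of Mathematics* 10.

Li, Z. and A. Prokhorov (2024). Improved semi-parametric bounds for tail probability and expected loss. arXiv:2404.02400.

Matoušek, J. (1997). On embedding expanders into $\ell_p$ spaces. *Israel Journal of Mathematics* 102.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software* 9.

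Papadimitriou, C. and M. Yannakakis (1991). Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences* 43.

Saint-Jacques, G., M. Varshney, J. Simpson and Y. Xu (2019). Using ego-clusters to measure network effects at LinkedIn. arXiv:1903.08755.

Thiyageswaran, V., A. Kokot, J. Brennan, M. Meilă, C. L. Yu and M. Fazel (2026). Optimal design under interference, homophily, and robustness trade-offs. arXiv:2601.17145.

# Appendix

## A Proofs of Main Results

Auxiliary notation is local to each proof. A subscript on $\mathbb E$ denotes a uniform average, and $\dagger$ denotes the pseudoinverse.

### A.1 Proposition 1 and Section 2.4

**Lemma A1.** *Suppose $\Omega\succeq0$, $\|\Omega\|_{(p)}\le\sigma^2$, and the range of $\Omega$ contains that of $W$. With $\tilde x=x-\mathbb Ex$, every design satisfies*
$$1/V_p(\delta)\le\mathbb E[\tilde x'\Omega^\dagger\tilde x]\le\mathbb E[x'\Omega^\dagger x].$$
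*Every estimator has worst-case mean squared error at least $1/\mathbb E[x'\Omega^\dagger x]$.*

*Proof.* Take $\varepsilon\sim\mathcal N(0,\Omega)$. Cauchy–Schwarz gives $\mathbb E[z'x]^2=\mathbb E[z'\tilde x]^2\le\mathbb E[z'\Omega z]\,\mathbb E[\tilde x'\Omega^\dagger\tilde x]$. For the last claim, the prior $\beta\sim\mathcal N(0,t)$ has Bayes risk $\mathbb E[(t^{-1}+x'\Omega^\dagger x)^{-1}]$. Apply Jensen's inequality and let $t\to\infty$. ∎

For the lower bound in Proposition 1, take $\Omega=\sigma^2G/\|G\|_{(p)}$. Since $W'(WW')^\dagger W$ is a projection,
$$\mathbb E[\tilde x'\Omega^\dagger\tilde x]\le\|G\|_{(p)}\frac D{\sigma^2}\sum_k\operatorname{Var}g_k\le\|G\|_{(p)}\frac{q(1-q)}{V_0}.$$

For the upper bound, allow column sums $d_k$ and any seeding rate $s$. Let $z_i=\mathbf 1[i\text{ is a seed}]-s$. Then $\mathbb E[(z'\varepsilon)^2]\le s(1-s)N\sigma^2$, and $\mathbb E[z_ig_k]=s(1-s)^{d_k}$ for neighbors $i$ and $k$. Put $\lambda_k=-d_k\log(1-s)$. Since $s/(1-s)\ge-\log(1-s)$,
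$$V_p(\delta^{\rm seed})\le\frac{(1-s)N\sigma^2}{s\left(\sum_kd_k(1-s)^{d_k}\right)^2}\le\frac{N\sigma^2}{\left(\sum_k\sqrt{d_k\lambda_k}\,e^{-\lambda_k}\right)^2}.$$
With $d_k=d$ and $\lambda_k=\lambda(q)$, this is $V_0/J(q)$.

For Section 2.4, choose $s$ so that every $\lambda_k$ lies in $[\frac12\log2,\log2]$. On that interval $\lambda e^{-2\lambda}\ge\frac14\log2$. BHM's Theorem 1 and Corollary 1 give $V_1^*\ge4N\sigma^2/(\sum_k\sqrt{d_k})^2$, and the claim follows.

Finally, $\operatorname{tr}G=N$. In the biregular case, $G-I$ has entries in $[0,\omega]$ and row sums $d-1$. Its eigenvalues therefore have modulus at most $d$ and mean square at most $d\omega$. This gives the stated norm bound. ∎

### A.2 Proposition 2

**Lemma A2.** *For each $u_0\in(0,1]$, there are $c>0$ and $\alpha\in[0,1]$ such that $J(u)\le cu^\alpha$ for all $u$, with equality at $u_0$. In particular, $J$ is nondecreasing and concave.*

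*Proof.* The elasticity $d\log J/d\log u$ equals $(1-2\lambda)(e^\lambda-1)/\lambda$ at $\lambda=\lambda(u)$. Every nonconstant coefficient of its power series is negative, so it decreases from one to zero on $(0,1/2]$. Hence $\log J$ is concave in $\log u$, and its tangents give the bounds. ∎

For real $k\ge0$, let $\gamma_k(t)=t^ke^{-t}/\Gamma(k+1)$ be the gamma density.

**Lemma A3.** *Let $L>0$, and let $u$ be the $\gamma_k$-probability of either $(0,L)$ or $(L,\infty)$. Then $L\gamma_k(L)^2\le J(u)$.*

*Proof.* The variable $r=2\sqrt t$ has density $f_k(r)=\sqrt t\,\gamma_k(t)\propto r^{2k+1}e^{-r^2/4}$. Its maximum $m_k$ occurs at $t=k+\frac12$. With $\psi$ the digamma function, the standard inequality $\psi(k+1)>\log(k+\frac12)$ gives $d\log m_k/dk<0$. Thus $m_k\le m_0=(2e)^{-1/2}$.

On either side of the mode, the slope $\tau=|(\log f_k)'|$ runs monotonically from $0$ to $\infty$. Regard the curvature $\kappa=-(\log f_k)''=\frac12+(2k+1)/r^2$ as a function of $\tau$. On the right side, $\kappa\le1$. On the left side,
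$$\kappa=1+\tau/r,\qquad r=\sqrt{\tau^2+4k+2}-\tau.$$
On both sides, then, $\kappa\le\kappa_0$, where the subscript $0$ refers to the left side of $f_0$.

At height $f_k=v$, the slope $\tau(v)$ solves $\log(m_k/v)=\int_0^{\tau(v)}t\,dt/\kappa(t)$. Since $m_k\le m_0$ and $\kappa\le\kappa_0$, we get $\tau(v)\le\tau_0(v)$.

Let $I=\sqrt L\,\gamma_k(L)$. Each of the two tails on which $f_k\le I$ has mass
$$\int_0^I\frac{dv}{\tau(v)}\ge\int_0^I\frac{dv}{\tau_0(v)}=1-e^{-\lambda},$$
where $\lambda\le1/2$ solves $\sqrt\lambda e^{-\lambda}=I$. Each interval in the statement contains one of these tails. Hence $J(u)\ge J(1-e^{-\lambda})=I^2$. ∎

*Proof of Proposition 2.* Assume $0<\mathbb Eh<1$, the other cases being trivial. By the Neyman–Pearson lemma, we may replace $h$ by a nondecreasing $[0,1]$-valued function of $X$ with the same mean. Write it as $F(Z)$, and set
$$\mu_j=\mathbb EZ_j,\qquad \nabla_j=|F(Z+e_j)-F(Z)|,\qquad h_j=\mathbb E\nabla_j,\qquad H^2=\sum_j\mu_jh_j^2.$$
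The Poisson identity $\mathbb E[Z_jF(Z)]=\mu_j\mathbb EF(Z+e_j)$ gives
$$\mathbb E[FX]=\sum_j|a_j|\mu_jh_j\le H\sqrt{\operatorname{Var}X}.$$
It remains to show that $H^2\le J(\mathbb EF)$. Assume $H>0$, and discard the coordinates with $h_j=0$, on which $F$ does not depend.

Put $\rho_j=\mu_jh_j^2/H^2$ and $L_j=H^2/h_j^2$, so that $\sum_j\rho_j=1$ and $\mu_j=\rho_jL_j$. Keep $F$ fixed and change the Poisson means to $\rho_jt_j$. Let $P(t)$ and $h_j(t)$ be the resulting expectations of $F$ and $\nabla_j$. Then $\partial P/\partial t_j=\operatorname{sgn}(a_j)\rho_jh_j(t)$.

The likelihood ratio is $\prod_i(t_i/L_i)^{Z_i}e^{-\rho_i(t_i-L_i)}$. Jensen's inequality under the original law weighted by $\nabla_j/h_j$ gives
$$h_j(t)\ge h_j\prod_i(t_i/L_i)^{n_{ji}}e^{-\rho_i(t_i-L_i)},\qquad n_{ji}=\mathbb E[Z_i\nabla_j]/h_j\ge0.$$
Define $k_i=\rho_i^{-1}\sum_j\rho_jn_{ji}$ and $I_i=\sqrt{L_i}\,\gamma_{k_i}(L_i)$. Taking the weighted geometric mean over $j$ yields
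$$\prod_jh_j(t)^{\rho_j}\ge H\prod_j\big(\gamma_{k_j}(t_j)/I_j\big)^{\rho_j}.$$

Choose intervals $U_j\subseteq(0,\infty)$ with $\gamma_{k_j}$-probabilities $u_j$. For $s\in(0,1)$, let $t_j(s)$ traverse $U_j$ in the direction $\operatorname{sgn}(a_j)$, at the speed given by $|t_j'|\gamma_{k_j}(t_j)=u_j$. The arithmetic–geometric mean inequality gives
$$\frac d{ds}P(t(s))=\sum_j\rho_j|t_j'|h_j(t)\ge H\prod_j(u_j/I_j)^{\rho_j}.$$

Integrate this along two paths. First take every $U_j=(0,\infty)$. Then take $U_j=(0,L_j)$ if $a_j>0$ and $U_j=(L_j,\infty)$ if $a_j<0$, so that the path ends at the original means. Since $0\le P\le1$, we obtain
$$1\ge H\prod_jI_j^{-\rho_j},\qquad \mathbb EF\ge H\prod_j(u_j/I_j)^{\rho_j},$$
where $u_j$ refers to the second path.

Take $c$ and $\alpha$ from Lemma A2 at $u_0=\mathbb EF$. Lemma A3 gives $I_j^2\le cu_j^\alpha$. Multiply the first inequality raised to the power $2-\alpha$ by the second raised to the power $\alpha$. The result is $(\mathbb EF)^\alpha\ge H^2/c$, that is, $H^2\le J(\mathbb EF)$. ∎

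### A.3 Two Tools for Lower Bounds

**Lemma A4.** *Let $X_b$ be finitely many independent, centered, finitely supported variables with variances $v_b$. For any random variable $h$ with values in $[0,1]$,*
$$\mathbb E\Big[h\sum_bX_b\Big]\le\Big(J(\mathbb Eh)\sum_bv_b\Big)^{1/2}+\Big(\sum_bv_b^2\Big)^{1/4}.$$

*Proof.* Let $S=\sum_bX_b$ and $a=(\sum_bv_b^2)^{1/4}$, and assume $a>0$ and $0<\mathbb Eh<1$. Form $\tilde S$ by replacing each $X_b$ with the sum of a Poisson(1) number of independent copies. Then $\tilde S$ has the form in Proposition 2, with variance $\sum_bv_b$.

Following the operator method of Le Cam (1960), let $R_b\psi(t)=\mathbb E\psi(t+X_b)-\psi(t)$. This operator commutes with differentiation and satisfies $\|R_b\psi\|_\infty\le v_b\|\psi''\|_\infty/2$. Convolution with $X_b$ is $I+R_b$, and convolution with its replacement is $e^{R_b}$. Their difference is $\int_0^1(1-s)e^{sR_b}R_b^2\,ds$. Replacing one term at a time therefore gives
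$$|\mathbb E\psi(S)-\mathbb E\psi(\tilde S)|\le a^4\|\psi^{(4)}\|_\infty/8.$$

Apply this to the convolution $\psi$ of $(\,\cdot-t)_+$ with $\mathcal N(0,a^2)$. It exceeds $(\,\cdot-t)_+$ by between $0$ and $a/\sqrt{2\pi}$, and $\|\psi^{(4)}\|_\infty=a^{-3}/\sqrt{2\pi}$. Hence $\mathbb E(S-t)_+\le\mathbb E(\tilde S-t)_++a$ for every $t$.

Choose $t$ and $F\in[0,1]$ with $F=1$ on $\{\tilde S>t\}$, $F=0$ on $\{\tilde S<t\}$, and $\mathbb EF=\mathbb Eh$. Then
$$\mathbb E[hS]\le\mathbb E(S-t)_++t\,\mathbb Eh\le\mathbb E[F\tilde S]+a,$$
and Proposition 2 completes the proof. ∎

Write $\bar g=K^{-1}\sum_kg_k$.

**Lemma A5.** *Let $W$ be biregular with overlap at most $\omega$, and let $\Pi\ne I$ be an orthogonal projection. Put*
$$Q(g)=\frac{\|\Pi Wg\|^2}{KD},\qquad \nu=\|I-\Pi\|_{(p)}+d\,\omega^{1/\max\{p,2\}}.$$

*(i) Every design satisfies $V_0/V_p(\delta)\le(1+\sqrt\nu)(\mathbb EQ(g)+\sqrt\nu)$.*

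*(ii) Let $\tau\in(0,1]$. Suppose that, for all $g\in\{0,1\}^K$ and all $f=\Pi f$ with $\|f\|^2=N$,*
$$\mathbb E_k\big[g_k\,w_k'f/\sqrt d\,\big]\le\sqrt{J(\bar g)}+\tau.\tag{1}$$
*Then $Q(g)\le J(\bar g)+2\tau$ for all $g$, and $V_0/V_p^*\le(1+\sqrt\nu)(J(q)+2\tau+\sqrt\nu)$.*

*Proof.* Let $G_0=(I-\Pi)G(I-\Pi)$. Proposition 1 gives $\|G_0\|_{(p)}\le\nu$. Thus Lemma A1 applies to
$$\Omega=\sigma^2\,\frac{\Pi+G_0/\sqrt\nu}{1+\sqrt\nu}.$$
Since $x'G_0^\dagger x\le D\|g\|^2\le KD$, we have $V_0\,x'\Omega^\dagger x\le(1+\sqrt\nu)(Q(g)+\sqrt\nu)$. This proves (i).

The maximum over $f$ of the left side of (1) is $\sqrt{Q(g)}$. Squaring and using $J<1/4$ gives the pointwise bound in (ii). Within the budget, $\mathbb EJ(\bar g)\le J(q)$ by Lemma A2. ∎

By Lemma A1, these bounds also hold with the exact worst-case mean squared error of any estimator in place of $V_p$.

### A.4 Proposition 3

Take $\Pi=I-\mathbf 1\mathbf 1'/N$. The overlap is $(d-1)/(N-1)$, so $\nu\to0$ as $N\to\infty$.

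A random intervention unit consists of $d$ independent uniform outcome units $i_1,\dots,i_d$, conditioned to be distinct. They are distinct with probability at least $1-d^2/N$. Apply Lemma A4 with $X_b=f(i_b)/\sqrt d$, taking $h=g_k$ when the draws are distinct and $h=0$ otherwise. The left side of (1) is then at most
$$\frac{\sqrt{J(\bar g)}+d^{-1/4}}{1-d^2/N}.$$
Lemma A5 and Proposition 1 give the first two limits.

By BHM's Corollary 2, Gaussian rounding here thresholds a normal vector whose correlation matrix is proportional to $(W'W)^p$. The matrix $W'W$ has eigenvalue $Dd$ on constants, and its only other nonzero eigenvalue is $D(N-d)/(N-1)$. Since $Dd/K=d^2/N$, the correlation for sets $k$ and $l$ is
$$\frac{|k\cap l|+c_N}{d+c_N},\qquad 0\le c_N=O(1/N).$$

Let $\psi(\rho)$ be the covariance of two thresholded normals with correlation $\rho$. The Hermite expansion gives $0\le\psi(\rho)\le\rho$ on $[0,1]$ and $\psi'(0)=\varphi(\Phi^{-1}(q))^2$.

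By symmetry, $S=\operatorname{Var}x$ has the eigenvalue $\frac12\operatorname{Var}(x_1-x_2)$ with multiplicity $N-1$. We have $x_1-x_2=\sum_A(g_{A\cup\{1\}}-g_{A\cup\{2\}})$, where $A$ ranges over the $(d-1)$-subsets of $\{3,\dots,N\}$. There are $(1+o(1))D$ such subsets, and almost all pairs of them are disjoint. This eigenvalue is therefore $(1+o(1))D^2\psi(1/d)$. The remaining eigenvalue is $ND^2\operatorname{Var}\bar g=O(D^2)$.

BHM's Theorem 1 states that $V_p=N^{1/p}\sigma^2(\operatorname{tr}S^{p/(p+1)})^{-(p+1)/p}$. Hence $V_p(\delta^{GR})/V_0\to1/[d\,\psi(1/d)]$. Letting $d\to\infty$ gives the third limit. ∎

### A.5 A Hard Problem on Lines

Let $\mathbb F$ be the field of prime order $M\ge5$. A *line system* consists of a finite set $P$ of points and a multiset of lines. A line $\ell$ is an injection $r_\ell:\mathbb F\to P$ together with an offset $c_\ell:\mathbb F\to\mathbb F$. The system is $\Delta$-regular if every point lies on $\Delta$ lines. A labeling $a:P\to\mathbb F$ *satisfies* $\ell$ if $a(r_\ell(t))-c_\ell(t)$ is affine in $t$.

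For a nontrivial additive character $\chi$ and $\phi:P\to\mathbb C$, define
$$\hat\phi(\ell,b)=\mathbb E_t\big[\phi(r_\ell(t))\,\chi(c_\ell(t)+bt)\big],\qquad b\in\mathbb F.$$

**Lemma A6.** *There are $\Delta$ and $\gamma\in(0,1)$, depending only on $M$, such that for every $\zeta>0$ it is NP-hard to distinguish two cases for a $\Delta$-regular line system:*

*YES: There is a random labeling $a$ such that $a(r)-a(r')$ is uniform whenever $r\ne r'$, and such that a fixed set of at least a $1-\zeta$ fraction of the lines is always satisfied.*

*NO: For all nontrivial $\chi$ and all $\phi$,*
$$\mathbb E_\ell\sum_b|\hat\phi(\ell,b)|^4\le(1-\gamma)\,\mathbb E_r|\phi(r)|^4.\tag{2}$$

The proof uses two published results.

- For every $\zeta>0$, given linear equations over $\mathbb F$ with three variables each, it is NP-hard to distinguish whether at least a $1-\zeta$ fraction or at most half of them can be satisfied (Håstad 2001).
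- On any number of vertices, one can construct in polynomial time a multigraph whose degrees are bounded by an absolute constant and in which every set of at most half the vertices has at least twice as many outgoing edges as members. Call it an *expander*. This follows from Alon (2021, Theorem 1.3), using complete graphs for small sizes and repeating edges.

*Proof.* **Step 1: Preparing the equations.** Modify Håstad's system in three ways.

First, as in Papadimitriou and Yannakakis (1991), give each occurrence of a variable its own copy, and equate the copies along an expander. Resetting the copies to their most common value repairs at least as many equations as it breaks.

Second, call the current variables *old* and place an expander on them. For each edge $\{i,j\}$, add a new variable $y'$ and the equation $y_i+y_j+y'=0$.

Third, in each equation whose coefficients sum to zero, replace one term $\alpha y_i$ by $-\alpha y'$ for a new variable $y'$, and add the equation $y_i+y'=0$. Then rescale every equation so that its coefficients sum to one.

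These changes preserve the minimum number of violated equations and multiply the number of equations by at most an absolute constant. Write the result as $\langle\lambda_e,y\rangle=b_e$, $e=1,\dots,E$. Each equation has at most three variables, including an old one, and each variable occurs boundedly often. In the YES case some $y$ violates at most $\zeta E$ equations. In the NO case every $y$ violates at least $\gamma_0E$, for an absolute $\gamma_0>0$.

**Step 2: The lines.** Let $A_e$ be the affine space of coefficient vectors that are supported on the variables of equation $e$ and sum to one. Let $P_0=\bigcup_e(A_e\times\mathbb F)$. Equation $e$ contributes:

- the lines $t\mapsto((1-t)\lambda+t\lambda',s)$ with zero offset, for all distinct $\lambda,\lambda'\in A_e$ and $s\in\mathbb F$;
- the line $t\mapsto(\lambda_e,t)$ with offset $b_et^2$.

Each point $r$ lies on $\deg(r)\le\Delta$ lines, where $\Delta$ depends only on $M$. To obtain regularity, let $P=P_0\times\mathbb F$ and copy these lines into each slice $P_0\times\{u\}$. For each $r\in P_0$, add $\Delta-\deg(r)$ copies of the line $t\mapsto(r,t)$ with zero offset.

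**Step 3: The YES case.** Fix $y$ violating at most $\zeta E$ equations. Draw vectors $\alpha,\alpha'$ and a scalar $\alpha''$ independently and uniformly over $\mathbb F$, and set
$$a(\lambda,s,u)=\langle\lambda,\ \alpha+s\alpha'+s^2y\rangle+u\alpha''.$$
Because $\lambda\neq0$, distinct points have distinct coefficient vectors $(\lambda,s\lambda,u)$. Their labels thus have a uniform difference. The only unsatisfied lines are the copies of $t\mapsto(\lambda_e,t)$ for violated equations $e$. These form at most a $\zeta$ fraction of all lines.

**Step 4: In the NO case, every labeling of $P_0$ violates at least $\gamma_0E$ lines.** Given $a$, define
$$y_i=\tfrac12\big[a(\mathbf 1_i,1)-2a(\mathbf 1_i,0)+a(\mathbf 1_i,-1)\big],$$
where $\mathbf 1_i$ is a unit vector. Suppose $a$ satisfies all lines of equation $e$. Then $a(\cdot,s)$ is affine on every line of $A_e$, hence on $A_e$, since $M$ is odd. So $a(\lambda_e,s)=\sum_i\lambda_{e,i}a(\mathbf 1_i,s)$. Taking second differences in $s$ gives $b_e=\langle\lambda_e,y\rangle$. This can hold for at most $(1-\gamma_0)E$ equations.

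**Step 5: From labelings to functions.** Write $\lesssim$ for an inequality up to a constant depending only on $M$. For a line $\ell$, let $\rho_\ell(\phi)$ be the $L^2(\mathbb F)$ distance from $t\mapsto\phi(r_\ell(t))\chi(c_\ell(t))$ to the set of multiples of characters. I claim that, for $\phi:P_0\to\mathbb C$,
$$\sum_{r\in P_0}|\phi(r)|^4\lesssim\mathcal R:=\sum_\ell\rho_\ell(\phi)^4.\tag{3}$$

On $\mathbb C$, define the pseudometric $\operatorname{dist}(z,z')=\min_{j\in\mathbb F}|z-\chi(j)z'|$. Any two points $r,r'$ of a line $\ell$ satisfy $\operatorname{dist}(\phi(r),\phi(r'))\le2\sqrt M\rho_\ell(\phi)$. Any two points of $A_e\times\mathbb F$ are connected by at most three lines of $e$. Hence
$$\sum_e\ \max_{r,r'\in A_e\times\mathbb F}\operatorname{dist}(\phi(r),\phi(r'))^4\lesssim\mathcal R.\tag{4}$$

A real function $h$ with median $\mu$ on an expander satisfies the Poincaré inequality
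$$\sum_i|h_i-\mu|^4\lesssim\sum_{\text{edges }ij}|h_i-h_j|^4$$
(Matoušek 1997). Indeed, for $u=(h-\mu)_\pm$, expansion of the level sets gives $\sum_iu_i^4\le\sum_{ij}|u_i^4-u_j^4|$. By Hölder's inequality, this is $\lesssim(\sum_{ij}|u_i-u_j|^4)^{1/4}(\sum_iu_i^4)^{3/4}$.

The surjection $\Psi(|z|e^{i\vartheta})=|z|e^{iM\vartheta}$ satisfies
$$\operatorname{dist}(z,z')\le|\Psi(z)-\Psi(z')|\le M\operatorname{dist}(z,z').$$
Apply the Poincaré inequality to the real and imaginary parts of $i\mapsto\Psi(\phi(\mathbf 1_i,0))$ on the old variables. Each expander edge has its own equation, so (4) bounds the sum over edges. Each equation contains an old variable, so (4) also extends the resulting bound to all points. We obtain $z_0\in\mathbb C$ with $\sum_r\operatorname{dist}(\phi(r),z_0)^4\lesssim\mathcal R$.

There is therefore a labeling $a$ such that $\phi_0(r)=z_0\chi(-a(r))$ satisfies $\sum_r|\phi(r)-\phi_0(r)|^4\lesssim\mathcal R$. The triangle inequality gives $\sum_\ell\rho_\ell(\phi_0)^4\lesssim\mathcal R$.

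Since $\chi$ is injective, on a line violated by $a$ the function $\chi(c_\ell(t)-a(r_\ell(t)))$ is not a multiple of a character. There are finitely many such functions, so $|z_0|\lesssim\rho_\ell(\phi_0)$ on that line. Step 4 and $|P_0|\le M^3E$ now give $|P_0||z_0|^4\lesssim\mathcal R$. This proves (3).

Finally, let $m=\mathbb E_t|\phi(r_\ell(t))|^2$. By Parseval's identity, $\rho_\ell(\phi)^2=m-\max_b|\hat\phi(\ell,b)|^2$, and
$$\mathbb E_t|\phi(r_\ell(t))|^4-\sum_b|\hat\phi(\ell,b)|^4\ge m^2-m\max_b|\hat\phi(\ell,b)|^2\ge\rho_\ell(\phi)^4.$$
Sum over all $\Delta|P|/M$ lines and apply (3) in each slice. By regularity, this gives (2), with $\gamma$ independent of $\zeta$. ∎

### A.6 Theorem 1

**The network.** Take a line system from Lemma A6 and integers $n\ge n_0$ and $H\ge L:=M^{n_0}$. A *box* $B$ consists of a set $S$ of $n_0$ coordinates out of $n$, a line for each coordinate in $S$, and a point for each other coordinate. It defines an injection $r_B:\mathbb F^{n_0}\to P^n$. Let $c_B(t)$ be the sum of the offsets of its lines at the respective coordinates of $t$. By regularity, $r_B(t)$ is uniform on $P^n$ when $B$ and $t$ are uniform.

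Outcome units are the triples $(r,m,j)\in P^n\times\mathbb F\times\{1,\dots,H\}$. An intervention unit consists of a box $B$ and a pair $(u_b,j_b)\in\mathbb F\times\{1,\dots,H\}$ for each $b\in\mathbb F^{n_0}$, with the $j_b$ distinct. Its neighbors are
$$\big(r_B(t),\ c_B(t)+b\cdot t+u_b,\ j_b\big),\qquad b,t\in\mathbb F^{n_0}.$$
These are distinct, so $d=L^2$.

Each $r$ lies in $\binom n{n_0}\Delta^{n_0}$ boxes, and $(r,m,j)$ neighbors a fraction $L/(MH)$ of the intervention units of each such box. Thus the network is biregular, with degrees independent of $|P|$. For fixed parameters it can be built in polynomial time.

Consider a uniformly random neighbor of $(r,m,j)$ and a different outcome unit $(r',m',j')$. If $j'\ne j$, they are adjacent with probability at most $L/H$. If $j'=j$ and $r'=r$, they are never adjacent. If $j'=j$ and $r'\neq r$, adjacency requires that $S$ contain a given coordinate in which $r$ and $r'$ differ. The overlap is therefore at most $\max\{L/H,n_0/n\}$.

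**The YES case.** Let $q_0=\lfloor qM\rfloor/M$. Draw independent copies $a_1,\dots,a_n$ of the random labeling, and put $a(r)=\sum_ia_i(r_i)$. Independently draw uniform subsets $T_1,\dots,T_H$ of $\mathbb F$ of size $q_0M$. Use the mean-zero instrument
$$z(r,m,j)=\mathbf 1[m-a(r)\in T_j]-q_0.$$

Coordinates with different $j$ are uncorrelated. For equal $j$, the covariance given $a$ is $q_0(1-q_0)$ if $m-a(r)=m'-a(r')$, and is $-q_0(1-q_0)/(M-1)$ otherwise. When $r\ne r'$, the difference $a(r)-a(r')$ is uniform, so this averages to zero. Hence
$$\mathbb Ezz'\preceq\frac M{M-1}\,q_0(1-q_0)\,I.$$

Call a box *good* if all its lines belong to the fixed satisfied set. At least a $1-n_0\zeta$ fraction of the boxes are good. On a good box, $a(r_B(t))=c_B(t)+b^*\cdot t+\alpha$ for some $b^*$ and $\alpha$. For an intervention unit $k$ of that box, set
$$g_k=\mathbf 1[u_{b^*}-\alpha\in T_{j_{b^*}}].$$
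Leave all other intervention units untreated. Every treatment probability is $q_0$ or zero, so the budget holds.

On a good box,
$$w_k'z=\sum_b\sum_t\Big(\mathbf 1\big[(b-b^*)\cdot t+u_b-\alpha\in T_{j_b}\big]-q_0\Big)=L(g_k-q_0),$$
because the inner sum vanishes for $b\ne b^*$. Thus $\mathbb E[z'x]\ge(1-n_0\zeta)K\sqrt d\,q_0(1-q_0)$, and
$$V_1^*\le\frac M{M-1}\cdot\frac{V_0}{(1-n_0\zeta)^2\,q_0(1-q_0)}.\tag{5}$$

**The NO case: no coefficient is large.** Let $\phi$ map $P^n$ into a finite-dimensional complex Hilbert space. For nontrivial $\chi$, define
$$\hat\phi(B,b)=\mathbb E_t\big[\phi(r_B(t))\,\chi(c_B(t)+b\cdot t)\big].$$
Put $\kappa=(1-\gamma)^{n_0/8}$. For scalar $\phi$, applying (2) successively to the coordinates in $S$ and averaging over $S$ gives
$$\mathbb E_B\sum_b\|\hat\phi(B,b)\|^4\le\kappa^8\,\mathbb E_r\|\phi(r)\|^4.\tag{6}$$
This extends to vector-valued $\phi$ by taking inner products with a standard complex Gaussian vector $\xi$, since $\mathbb E|\langle v,\xi\rangle|^4=2\|v\|^4$.

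Instruments are controlled only in mean square, so we need the consequence
$$\mathbb E_B\max_b\|\hat\phi(B,b)\|\le\kappa\,\big(\mathbb E_r\|\phi(r)\|^2\big)^{1/2}.\tag{7}$$
To prove it, choose $b_B$ and a unit vector $e_B$ such that $\langle\hat\phi(B,b_B),e_B\rangle$ equals the maximum. Define
$$h(r)=\mathbb E_{B,t}\big[e_B\,\overline{\chi(c_B(t)+b_B\cdot t)}\ \big|\ r_B(t)=r\big].$$
Then $\|h(r)\|\le1$. For every function $\psi$,
$$\mathbb E_B\langle\hat\psi(B,b_B),e_B\rangle=\mathbb E_r\langle\psi(r),h(r)\rangle.$$
Taking $\psi=h$ and using (6) gives $\mathbb E_r\|h(r)\|^2\le\mathbb E_B\max_b\|\hat h(B,b)\|\le\kappa^2$. Taking $\psi=\phi$ and using Cauchy–Schwarz gives (7).

**The NO case: verifying (1).** Let $\Pi$ project onto the functions with $\sum_mf(r,m,j)=0$ for all $r$ and $j$. Then $\|I-\Pi\|_{(p)}=M^{-1/p}$. Fix such an $f$ with mean square one, and fix $g$.

For a box $B$, draw the pairs $(u_b,j_b)$ independently and uniformly, allowing repetitions. Set
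$$X_b=\mathbb E_t\,f\big(r_B(t),\ c_B(t)+b\cdot t+u_b,\ j_b\big).$$
These variables are independent and centered. With probability at least $1-L^2/H$, the $j_b$ are distinct. They then define an intervention unit $k$, and $\sum_bX_b=w_k'f/\sqrt d$.

Expand $f(r,m,j)=\sum_{\chi\ne1}f_\chi(r,j)\chi(m)$. View $f_\chi(r,\cdot)$ as a vector whose squared norm is its mean square over $j$. Parseval's identity gives
$$v_b:=\operatorname{Var}X_b=\sum_{\chi\neq1}\|\hat f_\chi(B,b)\|^2,\qquad v:=\sum_bv_b=\mathbb E_{t,m,j}\,f(r_B(t),m,j)^2,$$
where $\hat f_\chi$ is formed with the character $\chi$. Hence $\mathbb E_Bv=1$, and (7) gives $\mathbb E_B\max_b\sqrt{v_b}\le\kappa\sqrt M$. Since $\sum_bv_b^2\le v\max_bv_b$, Cauchy–Schwarz yields
$$\mathbb E_B\Big(\sum_bv_b^2\Big)^{1/4}\le\kappa^{1/2}M^{1/4}.$$

Apply Lemma A4 in each box, with $h=g_k$ when the $j_b$ are distinct and $h=0$ otherwise. Then $\mathbb Eh\le\bar g_B$, the treated share in box $B$. All boxes have equally many intervention units, so Cauchy–Schwarz and the concavity of $J$ give $\mathbb E_B\sqrt{vJ(\bar g_B)}\le\sqrt{J(\bar g)}$. For $H>L^2$, we conclude that
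$$\mathbb E_k\big[g_k\,w_k'f/\sqrt d\,\big]\le\frac{\sqrt{J(\bar g)}+\kappa^{1/2}M^{1/4}}{1-L^2/H}.\tag{8}$$

**Parameters.** Choose the constants in the following order.

1. Choose $M$ so that $M^{-1/p}$ and $1/(qM)$ are small. This fixes $\Delta$ and $\gamma$.
2. Choose $n_0$ so that $\kappa^{1/2}M^{1/4}$ is small. This fixes $d$.
3. Decrease $\omega$ if necessary so that $d\,\omega^{1/\max\{p,2\}}$ is small. Choose $n$ and $H$ so that the overlap is at most $\omega$ and $L^2/H$ is small. This fixes $D$.
4. Choose $\zeta$ so that $n_0\zeta$ is small.

In the YES case, (5) gives (a). In the NO case, (8) gives (1) with $\tau$ as small as desired. The quantity $\nu$ is also as small as desired, so Lemma A5 gives (b). ∎

### A.7 Corollary 1

The guarantees follow from Proposition 1, and the hardness of approximating $V_p^*$ follows from Theorem 1.

Suppose a polynomial-time sampler attains a factor $\theta'<\theta(q)$, and run it on the network of Appendix A.6. In the YES case, with $\eta$ the tolerance in Theorem 1, its design satisfies
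$$\frac{V_0}{V_p(\delta)}\ge\frac{\theta(q)}{(1+\eta)\theta'}\,J(q).$$
For sufficiently small $\eta$, $\nu$ and $\tau$, Lemma A5(i) gives $\mathbb EQ(g)\ge J(q)+4\tau\ge\mathbb EJ(\bar g)+4\tau$. Since the squared operator norm of $W$ is $Dd$, we have $Q\le d$. A sampled assignment therefore satisfies $Q(g)>J(\bar g)+3\tau$ with probability at least $\tau/d$.

In the NO case, every assignment satisfies $Q(g)\le J(\bar g)+2\tau$. These two inequalities can be distinguished in polynomial time. A constant number of draws thus decides an NP-hard problem with one-sided error, so $\mathrm{NP}=\mathrm{RP}$. ∎
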